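# The Optimal Bound on Wasserstein Distance by Total Variation for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In their analysis of the double-loop Langevin algorithm, Rolland, Eftekhari, Kavis and Cevher showed that two log-concave distributions on $\mathbb R^d$ at total variation distance $\epsilon$ satisfy $W_2=O(d\log(1/\epsilon)\sqrt\epsilon)$, provided that their potentials grow with slope $\eta$ outside a ball of radius $M$. We determine how far this inequality can be improved. For fixed $\eta,M$ and $\epsilon\le1/4$, the worst-case distance has order $(1+d/\log(1/\epsilon))\sqrt\epsilon$, so the logarithm moves to the denominator. As $\epsilon\to0$, the worst-case ratio $W_2^2/\epsilon$ tends to $2\pi^2/(3\eta^2)$ in every fixed dimension. We also find the optimal order for $L$-smooth potentials with $LM\ge16\eta$. All these results extend to $W_p$ for $p>1$ and have analogues for strongly log-concave distributions. The upper bounds come from a coupling built from isoperimetry, and the lower bounds from explicit pairs of distributions.

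## 1. Introduction

Let $d\mu\propto e^{-f(x)}dx$ be a probability measure on $\mathbb R^d$ with convex potential $f$. Sampling guarantees for such a target are usually proved in total variation (TV) or in Kullback–Leibler divergence. Without strong convexity, Talagrand's $T_2$ inequality may fail, and these guarantees do not immediately control the Wasserstein distance $W_2$.

Rolland et al. (2020) introduced a substitute. Suppose that $\mu$ and $\nu$ are log-concave, with potentials that have minimum $0$ at the origin and are at least $\eta|x|$ for $|x|\ge M$. Let $\|\mu-\nu\|_{\rm TV}\le\epsilon\le1/4$, and write

$$D=M+d/\eta,\qquad \ell=\log(1/\epsilon).$$

Their proof gives, for a universal constant $C$,

$$W_2(\mu,\nu)\le C\,D\,\ell\,\sqrt\epsilon. \tag{1}$$

An estimate of this form links consecutive outer loops of their algorithm, DL-ULA. They also proposed (1) as a tool of independent interest.

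In this work, we find the optimal form of (1). Uniformly in $d,\eta,M$ and $\epsilon\le1/4$,

$$\sup W_2(\mu,\nu)\asymp\Big(\frac1\eta+\frac D\ell\Big)\sqrt\epsilon .$$

Thus the exponent $1/2$ cannot be improved. The dependence on $d$ is linear, and it disappears only when $\epsilon$ is exponentially small in $d$.

Our contributions are as follows.

- We determine the worst-case order of $W_p$ for every $p>1$, under the tail assumption above and under $\alpha$-strong convexity. We do the same for $L$-smooth potentials when $LM\ge16\eta$ or $L\ge2\alpha$, respectively (Theorem 6).
- Without a smoothness constraint, we find the exact constant as $\epsilon\to0$. It is $2\Gamma(p+1)\zeta(p)$ in every dimension (Theorem 7). For each individual log-concave target, we determine the corresponding constant within a factor of two (Corollary 8).
- For uniform distributions on convex bodies with bounded covariance and $d\ge3$, we show that the optimal exponent for $W_2$ is $1/2+1/d$ (Theorem 10).

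Table 1 summarizes the case $p=2$. Our results concern the inequality itself, and we claim no new iteration bounds for DL-ULA.

**Road map.** Section 2 discusses earlier work, and Section 3 collects definitions and known facts. Section 4 presents the coupling and the main theorems. Section 5 treats bounded covariance and convex bodies. Proofs are in the appendices.

## 2. Related work

**Bounds from tails.** Inequality (1) is proved by truncating both measures to a ball. For isotropic log-concave pairs, Propositions 4 and 5 of Meckes and Meckes (2014) use truncation as well, and together give $W_2\le C\max(\sqrt d,\ell)\sqrt\epsilon$. Cattiaux and Guillin (2018) compare other metrics on log-concave measures. Bolley and Villani (2005) and Cordero-Erausquin (2017) bound transport costs by relative entropy without strong convexity.

**Bounds from Poincaré inequalities.** If $\mu$ has Poincaré constant $C_P$, then $W_2^2(\rho,\mu)\le2C_P\chi^2(\rho;\mu)$ for all $\rho$ (Liu, 2020; see also Ding, 2015). Suppose that $\mu$ and $\nu$ both have Poincaré constant at most $C_P$. Taking $\rho\propto\min(\mu,\nu)$ gives

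$$W_2^2(\mu,\nu)\le8C_P\,\epsilon/(1-\epsilon). \tag{2}$$

This is the strongest direct consequence of earlier work that we know. Under the tail assumption, $C_P\le CD^2$ (Bobkov, 1999), so (2) already removes the factor $\ell$ from (1). The resulting bound still exceeds the optimum by a factor of order $\min(\ell,\eta D)$. It also does not give the sharp constant or the effect of smoothness.

**Isoperimetry of small sets.** Small sets of a log-concave measure with light tails expand faster than large ones (Bobkov, 1999; Kannan et al., 2006; Milman, 2010). This is the source of our factor $1/\ell$. Lemma 12 adapts Bobkov's homothety argument, with two radii in order to keep the leading constant. Comparing quantiles through isoperimetry is also classical. Lemma 4 applies this idea to the two Kantorovich potentials.

## 3. Preliminaries

### 3.1 Distances between distributions

We use $\|\mu-\nu\|_{\rm TV}=\sup_S|\mu(S)-\nu(S)|$ and $W_p^p(\mu,\nu)=\inf\mathbb E|X-Y|^p$, where the infimum is over couplings. For a class $\mathcal F$ of probability measures, let

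$$\omega_p(\mathcal F,\epsilon)=\sup\{W_p(\mu,\nu):\ \mu,\nu\in\mathcal F,\ \|\mu-\nu\|_{\rm TV}\le\epsilon\}.$$

The constants $c,C>0$ are universal. The constants $C_p$, and those hidden in $\asymp_p$, depend only on $p$. For $1<p<\infty$, set

$$K_p=2\int_0^\infty\log^p(1+1/v)\,dv=2\int_0^\infty\frac{p\,t^{p-1}}{e^t-1}\,dt=2\Gamma(p+1)\zeta(p).$$

In particular, $K_2=2\pi^2/3$.

### 3.2 Log-concave distributions and isoperimetry

A log-concave distribution has a density proportional to $e^{-f}$, with $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex and lower semicontinuous. It is *$L$-smooth* if $f$ is finite and $\nabla f$ is $L$-Lipschitz. The value $L=\infty$ means that no smoothness is required. We denote a measure and its density by the same letter.

**Assumption 1** (Rolland et al., 2020). *We have $f\ge f(0)=0$, and $f(x)\ge\eta|x|$ whenever $|x|\ge M$.*

Let $\mathcal A_L$ be the class of $L$-smooth log-concave distributions on $\mathbb R^d$ satisfying Assumption 1 with given $\eta,M>0$. Let $\mathcal S_L$ be the class of $L$-smooth distributions with $\alpha$-strongly convex potential.

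All sets are Borel. Write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $A^r=\{x:\operatorname{dist}(x,A)\le r\}$. The isoperimetric profile of $\rho$ is

$$I_\rho(t)=\inf_{\rho(A)=t}\ \liminf_{r\downarrow0}\frac{\rho(A^r)-\rho(A)}r,\qquad0<t<1.$$

Its Cheeger constant is $\inf_t I_\rho(t)/\min(t,1-t)$. If $J\le I_\rho$ is continuous and positive on $[u,v]\subset(0,1)$, then

$$\rho(A)\ge u,\quad\rho(A^r)\le v\quad\Longrightarrow\quad r\le\int_u^v\frac{dt}{J(t)}. \tag{3}$$

Indeed, $x\mapsto\int_u^{\rho(A^x)}dt/J(t)$ is nondecreasing on $[0,r]$ and has derivative at least $1$ almost everywhere.

**Lemma 2 (known isoperimetric facts).**

(a) *If $\rho$ is log-concave, then $I_\rho$ is concave. If $\rho$ is uniform on a convex body and $d\ge2$, then $I_\rho^{d/(d-1)}$ is concave* (Milman, 2009).

(b) *If $\rho\in\mathcal S_\infty$, then $I_\rho\ge\sqrt\alpha\,\mathcal I$, where $\mathcal I$ is the standard Gaussian profile* (Bakry and Ledoux, 1996). *The function $\mathcal I$ is concave and symmetric about $1/2$, and $\mathcal I(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$.*

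### 3.3 Optimal transport

**Lemma 3 (known transport facts).**

(a) *For a bounded continuous cost $k$, the minimum of $\mathbb E\,k(X,Y)$ over couplings of $\mu,\nu$ equals the supremum of $\int\psi\,d\nu-\int\varphi\,d\mu$ over bounded continuous functions with $\psi(y)-\varphi(x)\le k(x,y)$* (Villani, 2009, Theorem 5.10).

(b) *Let $\rho_0$ be a probability measure and $\tau$ a finite measure, with $\rho_0(T)\le\tau(T^r)$ for all closed $T$. Then $\rho_0$ can be coupled with some probability measure $\rho_1\le\tau$ so that $|X-Y|\le r$ almost surely* (Strassen, 1965, Theorem 11, with one extra point absorbing the excess mass of $\tau$).

(c) *Let $(X,Y)$ be the $W_2$-optimal coupling of densities $\rho_0,\rho_1$ with finite second moments. Then $Z=(X+Y)/2$ has a density $\rho_{1/2}$, and $\rho_{1/2}(Z)\le\sqrt{\rho_0(X)\rho_1(Y)}$ almost surely* (McCann, 1997).

## 4. Optimal bounds for log-concave distributions

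### 4.1 A coupling from isoperimetry

For probability measures $\mu,\nu$ and $0<u<1$, define

$$\Delta(u)=\sup\{\operatorname{dist}(A,B):\ \mu(A)\ge u,\ \nu(B)\ge1-u\}.$$

This quantity plays the role that the difference of quantile functions plays on the line.

**Lemma 4 (coupling).** *If $\Delta\le\delta$ for a measurable function $\delta:(0,1)\to[0,\infty)$, then there is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that*

$$\Pr(|X-Y|>t)\le\operatorname{Leb}\{u:\delta(u)>t\}\qquad\text{for all }t\ge0.$$

*In particular, $W_p^p(\mu,\nu)\le\int_0^1\delta(u)^p\,du$.*

A first consequence requires no convexity.

**Theorem 5.** *Let $\mu,\nu$ have Cheeger constants at least $h>0$, and let $\|\mu-\nu\|_{\rm TV}\le\epsilon<1/2$. There is a coupling with*

$$\Pr(|X-Y|>t)\le\frac{2\epsilon}{1-2\epsilon}\cdot\frac1{e^{ht}-1}\qquad\text{for all }t>0.$$

*Hence $W_p^p(\mu,\nu)\le K_p\,h^{-p}\,\epsilon/(1-2\epsilon)$ for every $p>1$. The constant $K_p$ cannot be reduced, even for log-concave measures on the line.*

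For $p=2$, combining (2) with Cheeger's inequality gives the constant $32$, whereas $K_2\approx6.58$.

### 4.2 Optimal order and optimal constant

**Theorem 6 (optimal order).** *Let $d\ge1$, $p>1$, $0<\epsilon\le1/4$ and $L\in(0,\infty]$. Consider either of the following cases:*

(i) *$\mathcal F=\mathcal A_L$ with $LM\ge16\eta$, and $\Lambda=1/\eta+D/\ell$;*

(ii) *$\mathcal F=\mathcal S_L$ with $L\ge2\alpha$, and $\Lambda=1/\sqrt{\alpha\ell}$.*

*Then*

$$\omega_p(\mathcal F,\epsilon)\asymp_p\Lambda\,\epsilon^{1/p}\,\min(1,L\Lambda^2)^{1-1/p}.$$

*With $\Lambda$ as in (i), the bound $W_p(\mu,\nu)\le C_p\Lambda\epsilon^{1/p}$ holds for every $\mu\in\mathcal A_\infty$ and every log-concave $\nu$ with $\|\mu-\nu\|_{\rm TV}\le\epsilon$.*

**Theorem 7 (optimal constant).** *Fix $d\ge1$, $p>1$ and $\eta,M,\alpha>0$. As $\epsilon\to0$,*

$$\omega_p(\mathcal A_\infty,\epsilon)^p\sim\frac{K_p\,\epsilon}{\eta^p},\qquad\omega_p(\mathcal S_\infty,\epsilon)^p\sim\frac{K_p\,\epsilon}{(2\alpha\ell)^{p/2}}.$$

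**Corollary 8 (a fixed target).** *Let $p>1$, let $\mu\propto e^{-f}$ be log-concave, and set $\eta_*=\liminf_{|x|\to\infty}f(x)/|x|\in(0,\infty]$. As $\epsilon\to0$, every limit point of*

$$\epsilon^{-1}\sup\{W_p^p(\mu,\nu):\ \nu\text{ log-concave},\ \|\mu-\nu\|_{\rm TV}\le\epsilon\}$$

*lies in $[K_p\eta_*^{-p}/2,\ K_p\eta_*^{-p}]$.*

| Class | From (1) | From (2) | Optimal order |
|---|---|---|---|
| $\mathcal A_\infty$ | $D\ell\sqrt\epsilon$ | $D\sqrt\epsilon$ | $\Lambda\sqrt\epsilon$ |
| $\mathcal A_L$, $LM\ge16\eta$ | $D\ell\sqrt\epsilon$ | $D\sqrt\epsilon$ | $\min(\Lambda,\sqrt L\Lambda^2)\sqrt\epsilon$ |
| $\mathcal S_\infty$ | – | $\sqrt{\epsilon/\alpha}$ | $\sqrt{\epsilon/(\alpha\ell)}$ |
| $\mathcal S_L$, $L\ge2\alpha$ | – | $\sqrt{\epsilon/\alpha}$ | $\min\big(\frac1{\sqrt{\alpha\ell}},\frac{\sqrt L}{\alpha\ell}\big)\sqrt\epsilon$ |

*Table 1. Bounds on $W_2$ at TV distance at most $\epsilon\le1/4$, up to universal constants. Here $\Lambda=1/\eta+D/\ell$.*

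We add a few comments on these results.

**Smoothness.** The restrictions on $L$ are mild, since $\mathcal A_L$ is empty when $LM<2\eta$ and $\mathcal S_L$ is empty when $L<\alpha$. Even for condition number $2$, the exponent of $\epsilon$ in $W_2$ remains $1/2$.

**The case $p=1$.** The pole of $K_p$ at $p=1$ reflects a real change of order. The extremal pair in $\mathcal A_\infty$ from Appendix D has $W_1\sim2\epsilon\ell/\eta$, so a logarithm in the numerator is necessary for $p=1$.

**Sample distributions and the projection step.** The iterates of DL-ULA need not be log-concave. Rolland et al. project them onto a ball of radius $r\asymp D\ell$. For an arbitrary law on that ball, their estimate is tight. Indeed, if $\mu$ is uniform on $\mathbb B_{M/2}$, $r\ge M$ and $\nu=(1-\epsilon)\mu+\epsilon\delta_{re_1}$, then $W_2(\mu,\nu)\ge r\sqrt\epsilon/2$. A density bound can, however, replace log-concavity.

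**Proposition 9.** *Let $\mu$ belong to $\mathcal A_\infty$ or $\mathcal S_\infty$, with $\Lambda$ as in Theorem 6. Let $\nu\le H\mu$ be any probability measure with $\|\mu-\nu\|_{\rm TV}\le\epsilon\le1/4$. Then $W_p(\mu,\nu)\le C_p\Lambda\epsilon^{1/p}\log(eH)$ for $p>1$.*

Every Markov kernel that leaves $\mu$ invariant preserves the condition $\nu\le H\mu$. The proposition therefore applies to Metropolis-adjusted samplers from a warm start, with no projection step.

## 5. Bounded covariance and constrained distributions

Let $\mathcal C$ be the class of log-concave distributions on $\mathbb R^d$ with covariance at most $\sigma^2I$. Let $\mathcal U\subset\mathcal C$ consist of those that are uniform on a convex body. Let $\psi_d$ be the smallest number such that every member of $\mathcal C$ has Cheeger constant at least $1/(\psi_d\sigma)$.

**Theorem 10.** *Let $0<\epsilon\le1/4$. For $p\ge2$ and $d\ge1$,*

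$$c\,p\,\sigma\epsilon^{1/p}\le\omega_p(\mathcal C,\epsilon)\le C\psi_d\,p\,\sigma\epsilon^{1/p}.$$

*For $d\ge3$,*

$$c\,\sigma\epsilon^{1/2+1/d}\le\omega_2(\mathcal U,\epsilon)\le C\psi_d\,\sigma\epsilon^{1/2+1/d}.$$

**Dimension dependence.** Klartag (2023) proved $\psi_d\le C\sqrt{\log(d+1)}$. The recent preprint of Bizeul et al. (2026), which proves the Kannan–Lovász–Simonovits conjecture, gives $\psi_d\le C$. With it, both statements are sharp up to universal constants. None of our proofs uses these estimates. For $p=2$, the first upper bound also follows from (2).

## 6. Conclusion

We found the optimal form of the Wasserstein–TV inequality of Rolland et al. Their factor $D\log(1/\epsilon)$ is the radius of a ball containing almost all the mass. For log-concave pairs, the correct factor is $1/\eta+D/\log(1/\epsilon)$, which is the worst-case order of the enlargement needed to double a set of mass $\epsilon$. We have not determined the exact asymptotic constant for finite $L$, or closed the factor of two in Corollary 8.

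## A. Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** Let $k:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Let $\varphi,\psi$ be bounded and continuous with $\psi(y)-\varphi(x)\le k(|x-y|)$. Denote by $a(u)$ the $u$-quantile of $\varphi$ under $\mu$, and by $b(u)$ the $u$-quantile of $\psi$ under $\nu$.

The sets $A=\{\varphi\le a(u)\}$ and $B=\{\psi\ge b(u)\}$ satisfy $\mu(A)\ge u$ and $\nu(B)\ge1-u$. For $x\in A$ and $y\in B$, we have $b(u)-a(u)\le k(|x-y|)$. Taking the infimum over $x,y$ gives $b(u)-a(u)\le k(\delta(u))$. Hence

$$\int\psi\,d\nu-\int\varphi\,d\mu=\int_0^1(b(u)-a(u))\,du\le\int_0^1k(\delta(u))\,du.$$

For a coupling $\pi$, put $F(\pi,k)=\mathbb E_\pi k(|X-Y|)-\int_0^1k(\delta(u))\,du$. By Lemma 3(a), $\min_\pi F(\pi,k)\le0$ for every $k$.

The couplings form a weakly compact convex set, and the admissible $k$ form a convex set. The function $F$ is affine in each variable and continuous in $\pi$. The minimax theorem (Fan, 1953) therefore gives a single $\pi$ with $F(\pi,k)\le0$ for all $k$. Let $k$ increase to $1_{(t,\infty)}$. ∎

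Suppose now that $\|\mu-\nu\|_{\rm TV}\le\epsilon<1/2$ and $u\le1/2$. If $\mu(A)\ge u$ and $\nu(B)\ge1-u$, then $\mu(B^c)\le u+\epsilon$. Moreover, $A^r\subset B^c$ for $r<\operatorname{dist}(A,B)$. By (3),

$$\Delta(u)\le\int_u^{u+\epsilon}\frac{dt}{J(t)} \tag{4}$$

for every continuous positive $J\le I_\mu$ on $[u,u+\epsilon]$. Exchanging $\mu$ and $\nu$ gives the same bound for $\Delta(1-u)$ when $J\le I_\nu$.

**Proof of Theorem 5.** Put $\epsilon'=\epsilon/(1-2\epsilon)$. We claim that, for $u\le1/2$,

$$\int_u^{u+\epsilon}\frac{dt}{\min(t,1-t)}\le\log(1+\epsilon'/u).$$

This is clear if $u+\epsilon\le1/2$. Otherwise, let $x=u+\epsilon-1/2\in(0,\epsilon]$. The integral equals $-\log(u(2-4x))$, and

$$\frac1{2-4x}=\frac12+x+\frac{2x^2}{1-2x}\le u+\epsilon+\frac{2\epsilon^2}{1-2\epsilon}=u+\epsilon'.$$

This proves the claim. By (4), Lemma 4 applies with $\delta(u)=h^{-1}\log(1+\epsilon'/\min(u,1-u))$. This gives the tail bound, and integration gives the bound on $W_p$. Optimality is proved in Appendix D. ∎

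## B. Proof of the upper bounds in Theorem 6

### B.1 Without smoothness

We say that $\rho$ satisfies $\mathrm{Iso}(b,\Lambda_1,\Lambda_2)$ if

$$I_\rho(t)\ge t/\Lambda_1\ \text{ for }t\le b,\qquad I_\rho(t)\ge\min(t,1-t)/\Lambda_2\ \text{ for all }t.$$

**Lemma 11.** *Let $\mu,\nu$ satisfy $\mathrm{Iso}(b,\Lambda_1,\Lambda_2)$, with $\|\mu-\nu\|_{\rm TV}\le\epsilon$ and $2\epsilon\le b\le1/2$. For $u\le1/2$, both $\Delta(u)$ and $\Delta(1-u)$ are at most*

$$\delta_0(u)=\begin{cases}\Lambda_1\log(1+\epsilon/u),&u\le b/2,\\2\Lambda_2\epsilon/u,&u>b/2.\end{cases}$$

*Consequently, for $p>1$,*

$$W_p^p(\mu,\nu)\le2\int_0^{1/2}\delta_0^p\le\epsilon\Big[K_p\Lambda_1^p+\frac{4^p}{p-1}\Lambda_2^p\Big(\frac\epsilon b\Big)^{p-1}\Big]. \tag{5}$$

*Proof.* If $u\le b/2$, then $u+\epsilon\le b$. For any $u\le1/2$, we have $\min(t,1-t)\ge u/2$ on $[u,u+\epsilon]$, because $\epsilon\le1/4$. Apply (4) and Lemma 4. ∎

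**Lemma 12.** *Let $\mu\in\mathcal A_\infty$, and let $\rho$ be log-concave with $\|\mu-\rho\|_{\rm TV}\le\epsilon$. Let $2\epsilon\le b\le1/2$ and $0<\theta\le1/2$. Define*

$$r(v)=M+\frac{d\log(1/\theta)+\log(1/v)}{(1-\theta)\eta},\qquad R=r(1/8).$$

*Then $\rho$ satisfies $\mathrm{Iso}(b,\Lambda_1,36R)$ with*

$$\Lambda_1=\frac{r(\epsilon/2)+R}{\big(1-\frac{3\epsilon}{2b}\big)\log\frac5{8b}}.$$

*Proof.* Convexity and $f(0)=0$ give $f(\theta x)\le\theta f(x)$. Thus, for $r\ge M$,

$$\int_{|x|>r}e^{-f}\le e^{-(1-\theta)\eta r}\int e^{-\theta f}\le\theta^{-d}e^{-(1-\theta)\eta r}\int e^{-f}.$$

It follows that $\rho(\mathbb B_{r(v)}^c)\le v+\epsilon$. In particular, $\rho(\mathbb B_R)\ge5/8$.

Let $r\ge R$ and $\rho(A)=t\le1/2$, with $t>\rho(\mathbb B_r^c)$. Put $a=\rho(A\cap\mathbb B_r)$. For $0<\lambda<1$,

$$(1-\lambda)(A\cap\mathbb B_r)+\lambda\mathbb B_R\subset A^{\lambda(r+R)}\cap\mathbb B_r.$$

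By the Prékopa–Leindler inequality, the set on the right has measure at least $a^{1-\lambda}(5/8)^\lambda$. Therefore

$$\rho(A^{\lambda(r+R)})-\rho(A)\ge a^{1-\lambda}(5/8)^\lambda-a\ge\lambda a\log\frac5{8a}.$$

Since $t-\rho(\mathbb B_r^c)\le a\le t$, we obtain

$$I_\rho(t)\ge\frac{t-\rho(\mathbb B_r^c)}{r+R}\,\log\frac5{8t}.$$

Taking $(t,r)=(1/2,R)$ gives $I_\rho(1/2)\ge1/(72R)$. Taking $(t,r)=(b,r(\epsilon/2))$ gives $I_\rho(b)\ge b/\Lambda_1$. Concavity of $I_\rho$ completes the proof. ∎

In case (i), apply Lemma 12 to $\rho=\mu$ and $\rho=\nu$, with $\theta=1/2$ and $b=\sqrt\epsilon$. Here $R\le6D$, $r(\epsilon/2)\le R+2\ell/\eta$ and $\log(5/(8b))\ge c\ell$. In case (ii), apply Lemma 2(b). In both cases,

$$\mu\text{ and }\nu\text{ satisfy }\mathrm{Iso}(\sqrt\epsilon,\Lambda_1,\Lambda_1\ell),\qquad\Lambda_1=C\Lambda,\quad C\ge1. \tag{6}$$

Since $\ell^p\epsilon^{(p-1)/2}\le C_p$, inequality (5) yields

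$$W_p^p(\mu,\nu)\le C_p\Lambda^p\epsilon. \tag{7}$$

In case (i), we did not use Assumption 1 for $\nu$.

**Proof of Proposition 9.** The measure $\mu$ satisfies (6). For $u\le1/2$, the bound $\Delta(u)\le\delta_0(u)$ uses only $I_\mu$.

Let $u=1-v$ with $v<1/2$. If $\mu(A)\ge1-v$ and $\nu(B)\ge v$, then $\mu(B)\ge\max(v-\epsilon,v/H)$ and $\mu(A^c)\le v$. Apply (3) to $B$ under $\mu$. This gives $\Delta(1-v)\le\Lambda_1\log H$ for $v\le2\epsilon$, and $\Delta(1-v)\le\delta_0(v-\epsilon)$ otherwise. By Lemma 4,

$$W_p^p\le2\int_0^{1/2}\delta_0^p+2\epsilon(\Lambda_1\log H)^p\le C_p\Lambda^p\epsilon\log^p(eH).\qquad∎$$

### B.2 With smoothness

Smoothness prevents the TV discrepancy from concentrating on a set of very small mass.

**Lemma 13.** *Let $\mu,\nu$ be $L$-smooth and log-concave, with $L<\infty$ and $\|\mu-\nu\|_{\rm TV}\le\epsilon$. Suppose that $I_\mu(t)\ge t/\Lambda_1$ for $t\le b\le1/2$. If $N>1$ and $N^2\mu(S)\le b$, then*

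$$\mu(S)-\nu(S)\le\frac{12\epsilon}N+\mu(S)\,L\Lambda_1^2\log^2N.$$

*Proof.* Let $g=\log(\mu/\nu)$ and $\phi=\min(|g|,1)$. Since $\phi\le2|1-e^{-g}|$, we have $\int\phi\,d\mu\le4\epsilon$.

Let $z=(x+y)/2$. A convex $L$-smooth function satisfies $0\le f(x)-2f(z)+f(y)\le L|x-y|^2/4$. As $g$ is a difference of two such functions,

$$\phi(x)\le2\phi(z)+\phi(y)+L|x-y|^2/4. \tag{8}$$

We may assume that $a=\mu(S)>0$. Let $\rho_0=\mu(\cdot\mid S)$ and $r=2\Lambda_1\log N$. By (3), $\mu(T^r)\ge N^2\mu(T\cap S)$ for every closed $T$. Lemma 3(b) gives a probability measure $\rho_1\le\mu/(N^2a)$ with $W_2(\rho_0,\rho_1)\le r$.

Let $(X,Y)$ be the $W_2$-optimal coupling of $\rho_0,\rho_1$, and let $Z$ be its midpoint. Lemma 3(c) and log-concavity give

$$\rho_{1/2}(Z)\le\frac{\sqrt{\mu(X)\mu(Y)}}{Na}\le\frac{\mu(Z)}{Na}.$$

Thus $\mathbb E\phi(Y)$ and $\mathbb E\phi(Z)$ are both at most $4\epsilon/(Na)$. By (8),

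$$\mu(S)-\nu(S)=\int_S(1-e^{-g})\,d\mu\le a\,\mathbb E\phi(X)\le\frac{12\epsilon}N+\frac{aLr^2}4.\qquad∎$$

We now finish the upper bound. In both cases of Theorem 6,

$$L\Lambda^2\ell^2\ge1. \tag{9}$$

In case (i), this follows from $LD^2\ge4LMd/\eta$. In case (ii), it follows from $L\ge2\alpha$.

Take $\Lambda_1$ from (6) and set $s=L\Lambda_1^2$. We must show that $W_p^p\le C_p\Lambda_1^p\epsilon\min(1,s)^{p-1}$. By (7), we may assume that $s\le s_0$, for a small constant $s_0$ depending on $p$. By (9), $s\ge\ell^{-2}$, that is, $\epsilon\le e^{-1/\sqrt s}$.

Fix $u\in[\epsilon s^p,\epsilon/s]$, and put $N=e\epsilon/(su)\in[e,es^{-p-1}]$. If $s_0$ is small enough, then

$$2uN^2\le2e^2\epsilon s^{-p-2}\le\sqrt\epsilon,\qquad\kappa:=7s\log^2N<1.$$

Lemma 13 shows that $\mu(S)-\nu(S)\le\kappa u$ whenever $\mu(S)\le2u$.

Let $\mu(A)\ge u$ and $\nu(B^c)\le u$. If $\mu(B^c)\ge2u$, a subset of $B^c$ with $\mu$-measure exactly $2u$ would contradict the last bound. Hence that bound applies to $B^c$ itself, and $\mu(B^c)\le(1+\kappa)u$. By (3),

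$$\Delta(u)\le\Lambda_1\kappa=7\Lambda_1s\log^2\frac{e\epsilon}{su}.$$

Use this estimate on $[\epsilon s^p,\epsilon/s]$, and use $\delta_0$ on the rest of $(0,1/2]$. The integral of the $p$-th power of this bound has four parts.

- On $(0,\epsilon s^p)$, it is $\Lambda_1^p\epsilon\int_0^{s^p}\log^p(1+1/v)\,dv\le C_p\Lambda_1^p\epsilon s^p\log^p(e/s)$.
- On $[\epsilon s^p,\epsilon/s]$, it is at most $(7\Lambda_1s)^p(\epsilon/s)\int_0^1\log^{2p}(e/v)\,dv$.
- On $(\epsilon/s,\sqrt\epsilon/2]$, it is at most $\int_{\epsilon/s}^\infty(\Lambda_1\epsilon/u)^p\,du$.
- On $(\sqrt\epsilon/2,1/2]$, it is at most $C_p\Lambda_1^p\epsilon\,\ell^p\epsilon^{(p-1)/2}\le C_p\Lambda_1^p\epsilon\,\ell^{-2(p-1)}$.

Each part is at most $C_p\Lambda_1^p\epsilon s^{p-1}$. The range $u>1/2$ follows by exchanging $\mu$ and $\nu$. Lemma 4 completes the proof. ∎

## C. Proof of the lower bounds in Theorem 6

We bend the potential beyond a high quantile of the first coordinate. For a log-concave $\mu$ and $0<P\le1/2$, define $q(P)$ and the mean overshoot $m(P)$ by

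$$\mu(x_1>q(P))=P,\qquad m(P)=\mathbb E_\mu[x_1-q(P)\mid x_1>q(P)].$$

**Lemma 14.** *Let $2\epsilon\le s\le1$, $P=\epsilon/s$, $m=m(P)$ and $\chi(x)=(x_1-q(P))_+$. The measure $\nu\propto\exp(-s\chi^2/(2m^2))\,\mu$ satisfies*

$$\|\mu-\nu\|_{\rm TV}\le\epsilon,\qquad W_p(\mu,\nu)\ge\frac cp\,m\,\epsilon^{1/p}s^{1-1/p}.$$

*Proof.* Let $V$ have the law of $\chi/m$ under $\mu$, conditioned on $\chi>0$. It is nonnegative and log-concave with mean $1$, so the standard moment comparison with the exponential law gives $\mathbb EV^2\le2$. By the Paley–Zygmund inequality, $\Pr(V\ge1/2)\ge1/8$. Hence $\kappa=\mathbb E(1-e^{-sV^2/2})$ satisfies $cs\le\kappa\le s$.

The normalizing constant of $\nu$ is $1-P\kappa$, and $(1-P\kappa)\nu\le\mu$. Thus $\|\mu-\nu\|_{\rm TV}\le P\kappa\le\epsilon$.

The function $V^p$ increases with $V$, while $e^{-sV^2/2}$ decreases. They are therefore negatively correlated, and

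$$\mathbb E_\nu\chi^p\le\frac{1-\kappa}{1-P\kappa}\,\mathbb E_\mu\chi^p\le(1-\kappa/2)\,\mathbb E_\mu\chi^p.$$

Since $\chi$ is $1$-Lipschitz and $\|\chi\|_{L^p(\mu)}\ge mP^{1/p}$, Minkowski's inequality gives

$$W_p(\mu,\nu)\ge\|\chi\|_{L^p(\mu)}-\|\chi\|_{L^p(\nu)}\ge\frac{\kappa}{2p}\,mP^{1/p}.\qquad∎$$

**Lemma 15.** *In either case of Theorem 6, with $L<\infty$, there is a $(3L/4)$-smooth $\mu\in\mathcal F$, even in $x_1$, such that $m(P)\ge c_1\Lambda$ for all $P\in[\epsilon,1/2]$. Here $c_1>0$ is universal.*

*Proof.* **A Gaussian estimate.** Suppose that the first marginal of $\mu$ is proportional to $w(x)e^{-\beta x^2/2}$, where $w$ is even, $0\le w\le1$, and $w\ge1/2$ for $|x|\le4\sqrt{\ell/\beta}$. We claim that

$$m(P)\ge c/\sqrt{\beta\ell}\qquad\text{for }P\in[\epsilon,1/2]. \tag{10}$$

By scaling, take $\beta=1$. The marginal density is at most $3$ times the standard Gaussian density everywhere, and at least half of it on $[-4\sqrt\ell,4\sqrt\ell]$. Let $\bar\Phi$ be the Gaussian tail function and $q=q(P)$. From $\epsilon\le P\le3\bar\Phi(q)$, we get $0\le q\le2\sqrt\ell$. The Gaussian hazard rate at $x\ge0$ lies in $[x,x+1]$. Hence

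$$\mu(x_1>q+\ell^{-1/2})\ge\tfrac12\big(\bar\Phi(q+\ell^{-1/2})-\bar\Phi(4\sqrt\ell)\big)\ge\tfrac14\bar\Phi(q+\ell^{-1/2})\ge\tfrac14e^{-4}\bar\Phi(q)\ge cP.$$

This proves (10). Case (ii) follows by taking $\mu=\mathcal N(0,I/\alpha)$.

**Case (i), when $\eta D<1024\,\ell$.** Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and define

$$f_0(z)=\max\{\langle v,z\rangle-|v|^2/L:\ v=(v_1,v'),\ |v_1|+|v'|\le2\eta\}.$$

This function is convex, $(L/2)$-smooth, $2\eta$-Lipschitz and even in $x$, with $f_0\ge f_0(0)=0$. For $|z|\ge M\ge16\eta/L$,

$$f_0(z)\ge2\eta\max(|x|,|y|)-4\eta^2/L\ge\sqrt2\,\eta|z|-\eta|z|/4\ge\eta|z|.$$

Thus $\mu\propto e^{-f_0}$ belongs to $\mathcal A_L$. The Lipschitz bound gives $\mu(x_1>q+t)\ge e^{-2\eta t}\mu(x_1>q)$ for $t\ge0$. Therefore $m(P)\ge1/(2\eta)\ge c\Lambda$.

**Case (i), when $\eta D\ge1024\,\ell$.** We first find an $(L/2)$-smooth convex potential $f_1$, even in $x$ and satisfying Assumption 1, whose marginal $w(x)=\int e^{-f_1(x,y)}dy$ obeys

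$$w(x)\ge w(0)/2\qquad\text{for }|x|\le D/16. \tag{11}$$

If $M\ge d/\eta$, take $f_1(z)=\frac L4\operatorname{dist}(z,[-M/2,M/2]e_1)^2$. For $|z|\ge M$, this is at least $L|z|^2/16\ge\eta|z|$. Its marginal is constant on $[-M/2,M/2]$, and $M\ge D/2$, so (11) holds.

If $M<d/\eta$, then $d>\eta D/2\ge512$. Take $f_1=f_0$. When $|y|\ge|x|+4\eta/L$, the first-order condition shows that the maximum defining $f_0$ is attained at $v=(0,2\eta y/|y|)$. In that region, $f_0(x,y)=f_0(0,y)$. Since $4\eta/L\le M/4<d/(4\eta)$, the region contains all points with

$$|x|\le d/(8\eta),\qquad2\eta|y|\ge3d/4.$$

The function $f_0(0,\cdot)$ is radial and $2\eta$-Lipschitz. Under the law proportional to $e^{-f_0(0,y)}dy$, the variable $2\eta|y|$ therefore has a nondecreasing likelihood ratio with respect to $\mathrm{Gamma}(d-1,1)$, and stochastically dominates it. By Chebyshev's inequality, it exceeds $3d/4$ with probability at least $1/2$. This proves (11), since $D/16\le d/(8\eta)$.

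In both subcases, $w\le w(0)$ because $w$ is even and log-concave. Set $\beta=4096\,\ell/D^2$ and $\mu\propto e^{-f_1(z)-\beta x^2/2}$. Since $LD^2\ge LMD\ge16\eta D\ge16384\,\ell$, we have $\beta\le L/4$. Thus $\mu$ is $(3L/4)$-smooth and satisfies Assumption 1. Finally, $4\sqrt{\ell/\beta}=D/16$, so (10) gives $m(P)\ge cD/\ell\ge c\Lambda/2$. ∎

We can now prove the lower bound. It suffices to treat finite $L$, since the class with $L=\infty$ contains the others and we may take $L\ge\Lambda^{-2}$.

Let $\mu$ be given by Lemma 15, and set $s=\min(1,Lc_1^2\Lambda^2/4)$. By (9), $s\ge c\ell^{-2}$. Hence $s\ge2\epsilon$ whenever $\epsilon\le\epsilon_0$, for a universal $\epsilon_0$.

For such $\epsilon$, take $\nu$ from Lemma 14. The added potential is convex and nonnegative. It vanishes at the origin because $q(P)\ge0$, and its gradient has Lipschitz constant $s/m^2\le L/4$. Therefore $\nu\in\mathcal F$, and

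$$\omega_p(\mathcal F,\epsilon)\ge\frac cp\,\Lambda\,\epsilon^{1/p}\min(1,L\Lambda^2)^{1-1/p}.$$

For $\epsilon_0<\epsilon\le1/4$, use the pair constructed for $\epsilon_0$. This changes the bound by at most a universal factor. ∎

## D. Proofs of Theorem 7 and Corollary 8

**Upper bounds.** Fix $0<\theta\le1/2$, and take $b=\epsilon^{1-\theta}$ in (5), with $\epsilon$ small.

For $\mathcal A_\infty$, Lemma 12 gives $\Lambda_1\to1/((1-\theta)^2\eta)$, with $\Lambda_2$ independent of $\epsilon$. This requires only $\mu\in\mathcal A_\infty$ and $\nu$ log-concave.

For $\mathcal S_\infty$, Lemma 2(b) allows $\Lambda_2=C/\sqrt\alpha$ and $\Lambda_1=b/(\sqrt\alpha\,\mathcal I(b))\sim(2\alpha(1-\theta)\ell)^{-1/2}$.

In both cases, the second term in the brackets of (5) is $O(\epsilon^{\theta(p-1)})$, which is negligible compared with the first. Let $\epsilon\to0$, and then $\theta\to0$.

**Lower bounds.** Let $\pi\propto e^{-\eta\|x\|_1}$ in the first case and $\pi=\mathcal N(0,I/\alpha)$ in the second. Put $a=\epsilon/(1+\epsilon)$, and choose $q>0$ with $\pi(x_1>q)=a$. The measures

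$$\mu=\pi(\cdot\mid x_1\le q),\qquad\nu=\pi(\cdot\mid x_1\ge-q)$$

belong to the relevant class. Their TV distance is $a/(1-a)=\epsilon$.

Let $Q$ be the quantile function of the first marginal of $\pi$. Then $Q'=1/J$, with $J(t)=\eta\min(t,1-t)$ in the first case and $J=\sqrt\alpha\,\mathcal I$ in the second. The first marginals of $\mu$ and $\nu$ have quantile functions $Q((1-a)u)$ and $Q(a+(1-a)u)$. The other coordinates are independent of the first and have the same law under $\mu$ and $\nu$. By the quantile formula for $W_p$ and symmetry,

$$W_p^p(\mu,\nu)=2\epsilon\int_0^{1/(2\epsilon)}\Big(\int_{av}^{a(v+1)}\frac{dt}{J(t)}\Big)^p\,dv.$$

For fixed $v>0$, the inner integral is asymptotic to $\log(1+1/v)/\eta$ in the first case, and to $\log(1+1/v)/\sqrt{2\alpha\ell}$ in the second. Fatou's lemma proves Theorem 7. For $p=1$, the same formula gives $W_1\sim2\epsilon\ell/\eta$ in the first case.

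When $d=1$, the distribution function $F$ of each measure in the first pair satisfies $F'\ge\eta\min(F,1-F)$. Both Cheeger constants are then at least $\eta$ (Bobkov and Houdré, 1997). This proves the optimality claim in Theorem 5. ∎

**Proof of Corollary 8.** Translate a minimizer of $f$ to the origin and subtract the minimum. For each $\eta<\eta_*$, Assumption 1 then holds with some $M$. The upper bound follows from the argument above.

For the lower bound, assume that $\eta_*<\infty$. Choose $|x_n|\to\infty$ such that $f(x_n)/|x_n|\to\eta_*$ and $x_n/|x_n|\to\xi$. Convexity and lower semicontinuity give $f(x+t\xi)\le f(x)+\eta_*t$ for all $x$ and $t\ge0$.

Define $q(v)$ by $\mu(\langle x,\xi\rangle>q(v))=v$. The last inequality implies $q(v)-q(v')\ge\eta_*^{-1}\log(v'/v)$ for $v<v'$. Let $\nu=\mu(\cdot\mid\langle x,\xi\rangle\le q(\epsilon))$. It is log-concave and at TV distance $\epsilon$ from $\mu$. Projecting onto $\xi$ gives

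$$W_p^p(\mu,\nu)\ge\int_0^1\big(q(v)-q(\epsilon+(1-\epsilon)v)\big)^p\,dv\ge\frac{\epsilon}{\eta_*^p}\int_0^{1/\epsilon}\log^p(1-\epsilon+1/v)\,dv.$$

The last integral tends to $K_p/2$. ∎

## E. Proof of Theorem 10

**Upper bounds.** Put $h=1/(\psi_d\sigma)$. The bound for $\mathcal C$ follows from Theorem 5, since $K_p^{1/p}\le Cp$ for $p\ge2$.

For $\rho\in\mathcal U$, Lemma 2(a) and $I_\rho(1/2)\ge h/2$ give $I_\rho(t)\ge\frac h2\min(t,1-t)^{1-1/d}$. By (4), both $\Delta(u)$ and $\Delta(1-u)$ are at most

$$\frac2h(2\epsilon)^{1/d}\log(1+\epsilon/u)\quad\text{for }u\le\epsilon,\qquad\frac4h\,\epsilon\,u^{1/d-1}\quad\text{for }\epsilon<u\le1/2.$$

Squaring and integrating gives $W_2^2\le Ch^{-2}\epsilon^{1+2/d}$, because $1-2/d\ge1/3$.

**Lower bounds.** Conditioning a one-dimensional log-concave law on an interval does not increase its variance (Eldan and Klartag, 2011, Lemma 2.5).

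For $\mathcal C$, let $\mu$ be a product of exponential laws with mean $\sigma$, and let $\nu=\mu(\cdot\mid x_1\le\sigma\ell)$. Both belong to $\mathcal C$, their TV distance is $\epsilon$, and

$$W_p^p(\mu,\nu)\ge\mathbb E_\mu(x_1-\sigma\ell)_+^p=\Gamma(p+1)\,\sigma^p\epsilon\ge(p\sigma/e)^p\epsilon.$$

For $\mathcal U$, let $\mu$ be uniform on the cone $\{(x,y):0\le x\le d\sigma,\ |y|\le x/d\}$. The variable $x/(d\sigma)$ has law $\mathrm{Beta}(d,1)$, so $\operatorname{Var}(x)\le\sigma^2$. Also $|y|\le\sigma$, and the cross-covariances vanish by symmetry.

Put $q=d\sigma\epsilon^{1/d}$ and $\nu=\mu(\cdot\mid x\ge q)$. Then $\mu,\nu\in\mathcal U$, their TV distance is $\epsilon$, and

$$W_2^2(\mu,\nu)\ge\mathbb E_\mu(q-x)_+^2=\frac{2\epsilon q^2}{(d+1)(d+2)}\ge c\,\sigma^2\epsilon^{1+2/d}.\qquad∎$$
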